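# Minimax Regret in Partially Adversarial MDPs with Revealed Transitions and Bandit Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax Markov regret of episodic MDPs whose losses are adversarial and seen only along the trajectory, while the transition function is revealed and may change at $\Lambda$ of the $H$ steps. Let $S$, $A$ and $K$ be the numbers of states, actions and episodes. If the transitions are revealed *after* each episode, the regret is
$$\Theta\Big(HS\sqrt{AK\min\{\Lambda\log(SA),\,H\log A\}}\Big)$$
for $\Lambda\ge3$, $S$ above a constant, $H\gtrsim\log S$ and polynomially large $K$. This closes a $\sqrt S$ gap left by Schlisselberg, Lancewicki and Mansour, and shows that their EXP4 algorithm for fully adversarial transitions is optimal up to a constant. If the transitions are revealed *before* each episode, the regret drops to $\tilde\Theta(HS\sqrt{(A+\Lambda)K})$. Advance notice thus turns the product $A\Lambda$ into a sum. In both cases, not knowing which steps are adversarial costs at most a logarithmic factor.

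## 1 Introduction

Most work on adversarial MDPs lets the losses vary and keeps the transitions fixed. Schlisselberg, Lancewicki and Mansour (2026), henceforth SLM, let the transitions vary at a fixed set of $\Lambda$ steps. When the learner sees only its trajectory, their bounds are exponential in $\Lambda$.

SLM also locate the source of this exponential cost: it disappears when the transition function is revealed, even if the losses keep bandit feedback. They call this the B/F regime. It models, for example, a network that publishes the status of its links but not their delays. For fully adversarial transitions they prove (Theorems A.2 and A.3)
$$\Omega\big(\sqrt{H^3SAK}\big)\ \le\ \text{minimax Markov regret}\ \le\ O\big(\sqrt{H^3S^2AK\log A}\big).\tag{1}$$
They compare this gap to the $\sqrt S$ gap for unknown stationary transitions. They also observe that their lower bound survives if the transitions are known in advance.

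The stationary gap has since been closed in favor of the lower bound (Kulkarni et al., 2026; Li and Tsuchiya, 2026; Zhang, 2026). One might therefore expect that the upper bound in (1) can be improved, and that the timing of the revelation is immaterial. We show that both expectations are wrong.

**Our contributions:**

**Transitions revealed after the episode.** In Section 4 we prove matching bounds of order
$$HS\sqrt{AK\min\{\Lambda\log(SA),\,H\log A\}}.$$
For $\Lambda=H-1$ this is the upper bound in (1), including its logarithm. The hard instance is i.i.d. across episodes.

**Transitions revealed before the episode.** In Section 5 we show that the regret becomes, up to logarithms,
$$HS\sqrt{(A+\Lambda)K}.$$
Advance notice is therefore worth a factor of about $\sqrt{\min\{A,\Lambda\}}$.

**Unknown adversarial steps.** In Section 6 we obtain both rates, up to logarithms, without knowing where the adversarial steps are.

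### 1.1 Related Work

Abbasi-Yadkori et al. (2013) studied adversarial transitions under full information, and used them to compute parities of a policy's actions. Tian et al. (2021) proved exponential lower bounds for hidden transitions by randomly masking the states. We borrow both devices. Wang et al. (2026) treat hidden transitions with a history-dependent benchmark. To our knowledge, (1) is the best previous result for the B/F regime.

The statistical core of our main lower bound follows Ito (2024), who builds on Chen, He and Zhang (2024). There, one batch of experts hides a good expert, and a second-moment calculation shows that the batch is hard to recognize. Ito's bound requires the learner to choose before seeing the advice. Chase, Ito and Mehalel (2025) remove this requirement using an adaptive adversary. In our construction the MDP itself enforces the early choice, so the adversary stays oblivious. We also use the scoring rule of Brier (1950) and a routing theorem of Burckel, Gioan and Thomé (2014). The lower bound of Section 5 splits time into independent bandit problems, as do Seldin and Lugosi (2016) and SLM.

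Our algorithm follows SLM in seeking a representation of policies that is invariant across episodes. It combines the estimators of Auer et al. (2002) and Zimin and Neu (2013) with a dilated entropy (Hoda et al., 2010). Its variance reduction is related to marginalized importance sampling (Xie, Ma and Wang, 2019).

## 2 Preliminaries

The state space $\mathcal S$ has size $S$, and the action space is $\mathcal A=[A]$ with $A\ge2$. Before play, the adversary fixes transitions $p^k_h(\cdot\mid s,a)$ for $h\in[H-1]$ and losses $\ell^k_h(s,a)\in[0,1]$ for $h\in[H]$, for every episode $k\in[K]$. Outside a set $\mathbf\Lambda\subseteq[H-1]$ of size $\Lambda\ge1$, the transitions do not depend on $k$.

**Learner-environment interaction.** We use the protocol of SLM. At the start of episode $k$ the learner picks a strategy $\pi^k$, which maps each prefix $(s_1,a_1,\dots,s_h)$ to a distribution over actions. It runs this strategy from $s_{\rm init}$ and sees the trajectory and the losses along it. The whole function $p^k$ is revealed after the episode in the *late* model, and before $\pi^k$ is picked in the *early* model.

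**Regret.** Let $V_k^\pi$ be the expected loss of $\pi$ in episode $k$. The Markov regret is
$$\mathcal R_K=\sum_kV_k^{\pi^k}-\min_{\pi\text{ Markov}}\sum_kV_k^\pi .$$
Values are affine in each $\pi_h(\cdot\mid s)$, so the minimum is attained by some $\pi^*$ in the set $\Pi$ of deterministic Markov policies.

We write $\mathsf{Late}(\Lambda)$ and $\mathsf{Early}(\Lambda)$ for the minimax expected regret under the worst set $\mathbf\Lambda$ of size $\Lambda$, when the learner knows that set. Both are nondecreasing in $\Lambda$, and $\mathsf{Early}(\Lambda)\le\mathsf{Late}(\Lambda)$.

**Additional notation.** Let $q_h^{k,\pi}(s,a)$ be the probability that $\pi$ visits $(s,a)$ at step $h$ under $p^k$. Let $\iota=\ln(SA)$, and let $\mathrm{Ent}$ denote Shannon entropy. Constants hidden by $O$, $\Omega$ and $\Theta$ are absolute. Our lower bounds assume
$$S\ge768\qquad\text{and}\qquad H\ge40\log_2S.\tag{2}$$

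## 3 What the adversarial steps can see of a policy

A Markov policy holds $HS\log A$ bits. We first show that only about $\Lambda S\log(SA)$ bits interact with the adversarial transitions.

**Response tables.** Let $h_1<\dots<h_\Lambda$ be the adversarial steps, and set $h_0=0$ and $h_{\Lambda+1}=H$. *Segment* $i\in\{0,\dots,\Lambda\}$ consists of steps $h_i+1,\dots,h_{i+1}$. All transitions inside a segment are stationary.

Given $\pi\in\Pi$, simulate one independent run of $\pi$ through each segment from each entry state $z$. Let $G_h(z)\in\mathcal S\times\mathcal A$ be the pair visited at step $h$ by the run from $z$. We call $G_h$ a *response table*, and write $F=(G_{h_1},\dots,G_{h_\Lambda})$. The law of the tables does not depend on the episode.

For a distribution $\rho$ on $\Pi$, the subscript $\rho$ means that we draw $\pi\sim\rho$ and then draw its tables. Counting tables gives
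$$\mathrm{Ent}_\rho(F)\le\Lambda S\iota,\qquad \mathrm{Ent}_\rho(G_h\mid F)\le S\iota.\tag{3}$$

**Lemma 3.1.** *There are distributions $\kappa_h^k(\cdot\mid F,G_h)$ on $\mathcal S\times\mathcal A$, computable from $p^k$, such that $q_h^{k,\pi}=\mathbb E_\pi[\kappa^k_h(\cdot\mid F,G_h)]$ for every $\pi\in\Pi$.*

*Proof.* Let $h$ lie in segment $i$. Set $z_0=s_{\rm init}$, and draw $z_j\sim p^k_{h_j}(\cdot\mid G_{h_j}(z_{j-1}))$ for $j=1,\dots,i$. Let $\kappa_h^k$ be the law of $G_h(z_i)$ given the tables. For fixed $\pi$, the state $z_j$ is independent of the runs in segment $j$. Concatenating the runs from $z_0,z_1,\dots$ therefore gives a trajectory of $\pi$ under $p^k$. ∎

Conversely, a short stationary segment lets a Markov policy send its entry states to arbitrary exit states.

**Lemma 3.2** (Burckel, Gioan and Thomé, 2014, Theorem 12). *For every finite alphabet $\Sigma$ and $t\ge1$ there are indices $i_1,\dots,i_{5t-4}\in[t]$ with the following property. Every map $\Sigma^t\to\Sigma^t$ is computed by successive assignments $z_{i_l}\leftarrow\psi_l(z)$, $l=1,\dots,5t-4$, for suitable functions $\psi_l:\Sigma^t\to\Sigma$.*

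For $|\Sigma|\le A$, a *router* is the stationary MDP on $\Sigma^t$ whose $l$-th step overwrites digit $i_l$ with the action modulo $|\Sigma|$. By Lemma 3.2, every map from its entry states to its exit states is realized by a deterministic Markov policy.

## 4 Transitions Revealed After the Episode

Algorithm 1 uses separate learning rates for the two entropies in (3):
$$\Psi(\rho)=-\frac1\eta\mathrm{Ent}_\rho(F)-\frac1\gamma\sum_{h=1}^H\mathrm{Ent}_\rho(G_h\mid F).$$

> **Algorithm 1: Table-FTRL.** Play arbitrarily in episode 1, which reveals the stationary transitions. For $k=2,\dots,K$:
>
> 1. Choose a distribution $\rho^k$ on $\Pi$ minimizing $\Phi_k=\Psi+\sum_{2\le j<k}\hat L_j$. Write $\bar q^k=\mathbb E_{\pi\sim\rho^k}[q^{k,\pi}]$.
> 2. *Late model:* play $\pi^k\sim\rho^k$. *Early model:* play the Markov policy $\pi^k_h(a\mid s)\propto\bar q_h^k(s,a)$.
> 3. After the episode, set
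> $$\hat\ell_h^k(F,G_h)=\ell_h^k(s_h^k,a_h^k)\,\frac{\kappa_h^k(s^k_h,a^k_h\mid F,G_h)}{\bar q^k_h(s_h^k,a_h^k)},\qquad \hat L_k(\rho)=\sum_h\mathbb E_\rho[\hat\ell^k_h].$$

**Theorem 4.1.** *In the late model, for every $\mathbf\Lambda$, Algorithm 1 with suitable $\eta,\gamma$ satisfies*
$$\mathbb E\mathcal R_K\le4HS\sqrt{\Lambda AK\iota}.$$

**Theorem 4.2.** *Assume (2), $3\le\Lambda\le H-1$ and $K\ge(HSA)^{10}$. Then*
$$\mathsf{Late}(\Lambda)=\Theta\Big(HS\sqrt{AK\min\{\Lambda\log(SA),\,H\log A\}}\Big).$$

The upper bound in Theorem 4.2 is the better of Theorem 4.1 and the upper bound in (1). Theorem 4.1 is proved in Appendix A, and the lower bound in Appendix B.

**Proof sketch of the lower bound.** We build $M=\Theta(SA)$ arms. One arm carries a weak signal, whose sign is a random parity of a secret. The secret has $N\approx\min\{\Lambda S\log(SA),HS\log A\}$ bits, and the benchmark policy stores it in routers. A signal of size $\epsilon$ cannot be detected with fewer than about $N/\epsilon^2$ samples of that arm. If each episode samples one arm and pays its loss $\Theta(H)$ times, the regret is $H\sqrt{MNK}$.

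The learner could escape in two ways.

* *It could choose its arm after seeing which parity is queried.* We make it name an arm first and store a random one-bit hash of that arm in the state. The last loss of the episode checks the hash.
* *It could try a different action at each step, sampling many arms per episode.* The state space may be too small to remember an action, and the relevant steps are stationary. We instead stop the payments at a random step and store one coin, whose bias encodes the action played there. A quadratic score on this coin makes every departure from the named action costly in expectation.

Together these checks multiply the number of states by only six.

## 5 Transitions Revealed Before the Episode

**Theorem 5.1.** *In the early model, for every $\mathbf\Lambda$, Algorithm 1 with suitable $\eta,\gamma$ satisfies*
$$\mathbb E\mathcal R_K\le4HS\sqrt{(A+\Lambda)K\iota}.$$
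*Conversely, if (2) holds and $K\ge HS^2A$, then for all $1\le\Lambda\le H-1$,*
$$\mathsf{Early}(\Lambda)=\Omega\Big(HS\sqrt{(A+\Lambda)K}\,/\log S\Big).$$

The proofs are in Appendices A and C. The gain has a simple source. A learner who knows $p^k$ can replace its mixture of policies by one Markov policy with the same occupancy measure. Its expected loss is unchanged, but its actions at different steps are now correlated only through the states. The second moment of the estimated episode loss falls from $H^2SA$ to $HSA+H^2S$.

**Remark.** The lower-bound construction of SLM uses $S>A+1$. Theorem 5.1 shows that its extension to advance knowledge needs some such restriction: the early regret is $o(\sqrt{H^3SAK})$ whenever $S\iota=o(\min\{A,H\})$. Theorems 4.1 and 5.1 also determine $\mathsf{Late}(1)$ and $\mathsf{Late}(2)$ up to logarithms.

## 6 Unknown adversarial steps

For hidden transitions, SLM handle an unknown $\mathbf\Lambda$ by a reduction with regret of order $K^{2/3}$. With revealed transitions, a wrong guess of $\mathbf\Lambda$ is harmless until it is visibly refuted. We can therefore maintain all guesses at once.

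**Theorem 6.1.** *If the learner knows $\Lambda$ but not $\mathbf\Lambda$, the upper bounds of Theorems 4.1 and 5.1 hold with $\iota$ replaced by $\ln(SAH)$ and an additional term $H\min\{\Lambda,K\}$.*

The additional term is at most $H\sqrt{\Lambda K}$. The proof is in Appendix A.3.

## 7 Discussion

**Scope of the lower bounds.** We have not optimized the threshold on $K$ in Theorem 4.2, and the late regret for small $K$ remains open. Its proof uses the fact that, in the protocol of SLM, a strategy reacts to states and actions but not to losses within the episode. In the early model a logarithmic gap remains.

**Computation.** Algorithm 1 optimizes over exponentially many policies, so our upper bounds are statistical statements. We do not know which of these rates can be attained efficiently for small $\Lambda$.

## A Upper Bounds

Write $Z_h^k(F)=\mathbb E_{\rho^k}[\hat\ell_h^k\mid F]$. Sums over $k$ start at $2$, and $\pi^*$ also denotes the point mass on $\pi^*$.

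### A.1 FTRL analysis

**Lemma A.1.** *For every realization of the trajectories,*
$$\sum_k\big(\hat L_k(\rho^k)-\hat L_k(\pi^*)\big)\le\frac{\Lambda S\iota}\eta+\frac{HS\iota}\gamma+\sum_k\mathrm{Stab}_k,$$
*where*
$$\mathrm{Stab}_k=\frac\eta2\,\mathbb E_{\rho^k}\Big[\Big(\sum_hZ_h^k\Big)^2\Big]+\frac\gamma2\sum_h\mathbb E_{\rho^k}\big[(\hat\ell_h^k)^2\big].$$

*Proof.* Entropy and conditional entropy are continuous and concave in the joint law, so $\Psi$ is continuous and convex. Its Bregman divergence is
$$D(\rho'\|\rho)=\frac1\eta\mathrm{KL}(\rho'_F\|\rho_F)+\frac1\gamma\sum_h\mathbb E_{F\sim\rho'}\mathrm{KL}\big(\rho'_{G_h|F}\,\|\,\rho_{G_h|F}\big),$$
where subscripts denote the induced laws.

Take $\rho=\rho^k$ and $\rho'=\rho^{k+1}$. Put $\rho_\tau=(1-\tau)\rho+\tau\rho'$ and $\phi(\tau)=\Phi_k(\rho_\tau)$. The function $\phi$ is convex, minimized at $0$, and differentiable on $(0,1)$. Hence
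$$\phi(1)=\phi(\tau)+(1-\tau)\phi'(\tau)+D(\rho'\|\rho_\tau)\ge\phi(0)+D(\rho'\|\rho_\tau).$$
The last term stays bounded as $\tau\downarrow0$, which forces the absolute continuity needed for $D(\rho'\|\rho)$ to be finite. In the limit we get $\Phi_k(\rho')\ge\Phi_k(\rho)+D(\rho'\|\rho)$.

For $g\ge0$ and $\theta>0$, the Gibbs variational inequality reads
$$\mathbb E_{\nu'}g+\tfrac1\theta\mathrm{KL}(\nu'\|\nu)\ge-\tfrac1\theta\ln\mathbb E_\nu e^{-\theta g}.$$
The right side lies between $\max\{0,\ \mathbb E_\nu g-\frac\theta2\mathbb E_\nu g^2\}$ and $\mathbb E_\nu g$.

Let $v_h(F)=-\frac1\gamma\ln\mathbb E_\rho[e^{-\gamma\hat\ell_h^k}\mid F]$. Apply the inequality first to each $G_h$ given $F$, and then to $F$:
$$\begin{aligned}\hat L_k(\rho')+D(\rho'\|\rho)&\ge\mathbb E_{\rho'}\sum_hv_h+\frac1\eta\mathrm{KL}(\rho'_F\|\rho_F)\\&\ge\mathbb E_\rho\sum_hv_h-\frac\eta2\mathbb E_\rho\Big[\Big(\sum_hv_h\Big)^2\Big]\ \ge\ \hat L_k(\rho)-\mathrm{Stab}_k.\end{aligned}$$
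The last step uses $0\le v_h\le Z_h^k$ and $v_h\ge Z_h^k-\frac\gamma2\mathbb E_\rho[(\hat\ell_h^k)^2\mid F]$.

Thus $\Phi_{k+1}(\rho^{k+1})-\Phi_k(\rho^k)\ge\hat L_k(\rho^k)-\mathrm{Stab}_k$. Sum over $k$. Since $\Psi\le0$, we have $\Phi_{K+1}(\rho^{K+1})\le\sum_k\hat L_k(\pi^*)$. By (3), $-\Phi_2(\rho^2)\le\Lambda S\iota/\eta+HS\iota/\gamma$. ∎

### A.2 Second moments

**Lemma A.2.** *Let $W=H^2SA$ in the late model and $W=HSA+H^2S$ in the early model. Given the past, $\mathbb E[\mathrm{Stab}_k]\le\frac\eta2W+\frac\gamma2HSA$.*

*Proof.* Drop the index $k$. Expectations are over the trajectory and an independent draw of the tables from $\rho$.

In both models $(s_h,a_h)\sim\bar q_h$. In the early model this follows by induction on $h$, because $\bar q$ satisfies the flow constraints of $p$. Write $\bar q_h(s)=\sum_a\bar q_h(s,a)$.

Suppose $\nu$ is a random distribution on a finite set $\mathcal Y$ with mean $\bar\nu$, and $y\sim\bar\nu$ is independent of $\nu$. Since $\nu(y)^2\le\nu(y)$,
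$$\mathbb E\Big[\Big(\frac{\nu(y)}{\bar\nu(y)}\Big)^2\Big]=\sum_{y:\,\bar\nu(y)>0}\frac{\mathbb E[\nu(y)^2]}{\bar\nu(y)}\le|\mathcal Y|.\tag{4}$$

By Lemma 3.1, $\kappa_h$ has mean $\bar q_h$, so $\mathbb E[\hat\ell_h^2]\le SA$. Next put $\nu_h=\mathbb E_\rho[\kappa_h\mid F]$ and $g_h=\nu_h(s_h,a_h)/\bar q_h(s_h,a_h)$. Then $0\le Z_h\le g_h$, and $\mathbb E[g_h^2]\le SA$ by (4). Cauchy–Schwarz gives $\mathbb E[(\sum_hg_h)^2]\le H^2SA$, which settles the late model.

In the early model the trajectory is a Markov chain. Fix $h<h'$ and condition on $s_{h+1}$ and $s_{h'}$. Then $(s_h,a_h)$ and $a_{h'}$ are independent, with respective laws
$$\frac{\bar q_h(s,a)\,p_h(s_{h+1}\mid s,a)}{\bar q_{h+1}(s_{h+1})}\qquad\text{and}\qquad\frac{\bar q_{h'}(s_{h'},a)}{\bar q_{h'}(s_{h'})}.$$
Almost surely each $\nu_h$ vanishes wherever $\bar q_h$ does. Therefore
$$\mathbb E[g_hg_{h'}\mid F,s_{h+1},s_{h'}]=\frac{\sum_{s,a}\nu_h(s,a)\,p_h(s_{h+1}\mid s,a)}{\bar q_{h+1}(s_{h+1})}\cdot\frac{\sum_a\nu_{h'}(s_{h'},a)}{\bar q_{h'}(s_{h'})}.$$
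Each factor has the form in (4) with $\mathcal Y=\mathcal S$. Cauchy–Schwarz gives $\mathbb E[g_hg_{h'}]\le S$, so $\mathbb E[(\sum_hg_h)^2]\le HSA+H^2S$. ∎

### A.3 Regret bounds

*Proof of Theorem 4.1 and of the upper bound in Theorem 5.1.* By Lemma 3.1, $\hat L_k(\rho^k)$ is exactly the loss incurred in episode $k$. The same lemma gives $\mathbb E\hat L_k(\pi^*)\le V_k^{\pi^*}$, where the only omitted terms are pairs with $\bar q_h^k(s,a)=0$.

Choose $\gamma=\sqrt{2\iota/(AK)}$ and $\eta=\sqrt{2\Lambda S\iota/(KW)}$. The first episode costs at most $H$, so Lemmas A.1 and A.2 yield
$$\mathbb E\mathcal R_K\le H+HS\sqrt{2AK\iota}+\sqrt{2\Lambda S\iota KW}.$$
The last term equals $HS\sqrt{2\Lambda AK\iota}$ in the late model. In the early model it is at most $HS\sqrt{2(A+\Lambda)K\iota}$, because $\Lambda\le H$. Both claims follow from $A\iota\ge1$ and $1+2\sqrt2\le4$. ∎

*Proof of Theorem 6.1.* Let $\rho$ range over distributions on pairs $(B,\pi)$, where $B\subseteq[H-1]$ has size $\Lambda$. Define the tables of such a pair from $p^1$, treating $B$ as the adversarial set. Include $B$ in $F$, so that $\mathrm{Ent}_\rho(F)\le\Lambda S\ln(SAH)$.

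Let $B_k=\{h:p_h^j\ne p_h^1\text{ for some }j<k\}$. In episode $k$, minimize $\Phi_k$ only over distributions supported on pairs with $B\supseteq B_k$. If $B_{k+1}\ne B_k$, set that episode's estimators to zero. There are at most $\min\{\Lambda,K\}$ such episodes. They are fixed by the adversary's sequence, and each costs at most $H$.

In every other episode, Lemma 3.1 holds for all remaining pairs. The domains are convex, decreasing, and contain $(\mathbf\Lambda,\pi^*)$. In particular $\rho^{k+1}$ is feasible in episode $k$, so the proof of Lemma A.1 applies. The rest of the argument is unchanged. ∎

## B Lower Bound for the Late Model

Throughout this appendix we assume the hypotheses of Theorem 4.2.

### B.1 General definitions

Let $X=2^w$ be the largest power of two with $12X\le S$. Then $X\ge64$ and $X>S/24$. Set
$$\alpha=\lfloor\log_2A\rfloor,\quad m=\min\Big\{\Lambda-1,\Big\lfloor\frac H{40}\Big\rfloor\Big\},\quad t=\min\Big\{\Big\lfloor\frac w\alpha\Big\rfloor,\Big\lfloor\frac H{40m}\Big\rfloor\Big\},\quad d=\alpha\max\{t,1\}.$$
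We have $m\ge\max\{2,\Lambda/80\}$, $md\le H\alpha$, and
$$md=\Omega\big(\min\{\Lambda\log(SA),H\log A\}\big).\tag{5}$$
Indeed, if $t=\lfloor w/\alpha\rfloor$, then $d\ge\max\{\alpha,w/2\}=\Omega(\log(SA))$. Otherwise $t=\lfloor H/(40m)\rfloor\ge1$, and $md\ge H\alpha/80$.

**States and arms.** A state is a tuple $(c,b,f,z)$ consisting of:

* a check bit $c\in\{0,1\}$;
* a sign $b\in\{\pm1\}$;
* a flag $f\in\{\bot,0,1\}$;
* a register $z\in\{0,1\}^w$.

This uses $12X\le S$ states. The initial state is $(0,1,\bot,0)$. An *arm* is a pair $(z,a)$, so there are $M=XA\ge128$ arms. Put $n=Xd$, $\delta=1/(2H)$ and $v_a=a/A$.

**Readers.** A reader is a stationary stretch, together with a *label* in $\mathbb F_2^d$ for the state-action pair at the following step.

* If $t\ge1$, the stretch is a router on the first $d$ bits of $z$, viewed as $t$ digits in base $2^\alpha$. The label is the first $d$ bits of the register.
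* If $t=0$, the stretch is empty. The label is the action modulo $2^\alpha$, written in binary.

For every map $g:\{0,1\}^w\to\mathbb F_2^d$, some Markov policy produces label $g(x)$ whenever it enters the reader with register $x$. For $t=0$ this is immediate. For $t\ge1$, apply Lemma 3.2 separately for each value of the untouched bits.

**Hidden parameters.** Draw a uniform arm $u^*$ and independent uniform maps $\sigma_1,\dots,\sigma_m:\{0,1\}^w\to\mathbb F_2^d$. A *query* is a tuple $\omega=(x_i,r_i)_{i\le m}$ with $x_i\in\{0,1\}^w$ and $r_i\in\mathbb F_2^d\setminus\{0\}$. Its answer is
$$\chi_\sigma(\omega)=(-1)^{\sum_i\langle\sigma_i(x_i),\,r_i\rangle}.$$
Set
$$\Gamma=\frac{Mmn}{4096},\qquad\epsilon=\sqrt{\Gamma/K},\qquad\beta=\frac{\delta}{8A^2}.$$
We have $1\le\Gamma\le HS^2A^2$ and $K\ge2^{16}H^7S^6A^{10}\ge\Gamma^3(16H/\beta)^2$. Hence
$$\epsilon\le\frac\beta{16H\Gamma}.\tag{6}$$

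**An episode.** Independently in each episode, the adversary draws a uniform query $\omega$, a uniform function $\xi$ from arms to $\{0,1\}$, and a sign $Y(u)$ for each arm $u$. Given $\omega$ and $\xi$, the signs are independent. They are fair, except that $Y(u^*)$ has mean $\epsilon\chi_\sigma(\omega)$.

The episode has five phases. Unmentioned coordinates stay fixed, and unmentioned losses are zero.

1. *Commit.* In $w$ stationary steps, step $i$ overwrites bit $i$ of $z$ with the parity of the action. One adversarial step follows. The register and action at that step form the *named arm* $U$. The transition sets $c\leftarrow\xi(U)$ and $z\leftarrow x_1$.

2. *Query.* For $i=1,\dots,m$, a reader is followed by one adversarial step. That step multiplies $b$ by $(-1)^{\langle\text{label},\,r_i\rangle}$ and sets $z\leftarrow x_{i+1}$, where $x_{m+1}=0$.

3. *Rewrite.* In $w$ stationary steps the learner overwrites $z$, as in phase 1.

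4. *Pay.* This phase has $L$ stationary steps. A step is *open* if $f=\bot$. At an open step, action $a$ has loss
$$\tfrac14\big(1-bY(z,a)\big)+\tfrac\delta8\big(v_a-\tfrac12\big)^2,$$
and with probability $\delta$ the flag is then set to a $\mathrm{Bernoulli}(v_a)$ bit. Any other step has loss $\frac14$.

5. *Check.* At step $H$, action $a$ has loss
$$\tfrac12\mathbb 1[c\ne\xi(z,a)]+\tfrac18\mathbb 1[f\ne\bot](f-v_a)^2 .$$

The phases other than phase 4 take at most $2w+2+m(5t+1)\le H/5$ steps, so $L\ge H/2$. All losses lie in $[0,1]$, and only $m+1\le\Lambda$ steps have transitions that vary.

The number of open steps is independent of $U$. Under every strategy its mean is
$$\bar L=\sum_{l=0}^{L-1}(1-\delta)^l\ge H/4.$$

### B.2 The price of leaving the named arm

Call an episode *unfaithful* if the learner plays an arm other than $U$ at some open step. Let $N_{\rm unf}$ count the unfaithful episodes, and let $N_u$ count the episodes with $U=u$. Expectations include the draw of the instance.

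**Lemma B.1.** *Every learner in the late model satisfies*
$$\mathbb E\mathcal R_K\ge\frac{\epsilon\bar L}4\big(K-\mathbb EN_{u^*}\big)+\frac\beta2\,\mathbb EN_{\rm unf}.$$

*Proof.* Fix an episode, and condition on the hidden parameters, the past and the learner's strategy. Let $j$ be the action in $U$. Let $z$ be the register during phase 4, $a_l$ the actions of that phase, and $j'$ the action at step $H$. Let $E$ be the event $(z,j')\ne U$. Sums over $l$ run over the open steps.

*The hash.* The arm $U$ is chosen independently of $\xi$, and the trajectory depends on $\xi$ only through $\xi(U)$. Given a trajectory in $E$, the bit $\xi(z,j')$ is therefore fair. So the first term of the last loss has mean $\frac14\Pr(E)$. Replacing $j'$ by $j$ changes the second term by at most $\frac18\mathbb 1_E$. The expected last loss is thus at least
$$\tfrac18\Pr(E)+\tfrac18\mathbb E\big[\mathbb 1[f\ne\bot](f-v_j)^2\big].$$

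*The score.* Summing over the step at which the flag is set gives
$$\mathbb E\big[\mathbb 1[f\ne\bot](f-v_j)^2\big]=\delta\,\mathbb E\sum_l\big[(v_{a_l}-v_j)^2+v_{a_l}(1-v_{a_l})\big].$$
Put $V_0=L/4+\delta\bar L/32$. Since $v(1-v)+(v-\frac12)^2=\frac14$, the expected loss of the episode is at least
$$V_0+\tfrac18\Pr(E)+\tfrac\delta8\,\mathbb E\sum_l(v_{a_l}-v_j)^2-\tfrac14\,\mathbb E\sum_lbY(z,a_l),\tag{7}$$
with equality if $\Pr(E)=0$. In an unfaithful episode, either $E$ holds or some $a_l\ne j$. The two middle terms of (7) therefore sum to at least $\beta\Pr(\text{unfaithful})$.

*The signal.* Given $\omega$, the signs $Y$ are independent of the trajectory. Hence
$$\mathbb E\sum_lbY(z,a_l)\le\epsilon\,\mathbb E\,\#\{l:(z,a_l)=u^*\}\le\epsilon\bar L\Pr(U=u^*)+\epsilon H\Pr(\text{unfaithful}).$$
By (6), $\epsilon H\le2\beta$. The learner's expected loss is therefore at least
$$V_0-\frac{\epsilon\bar L}4\Pr(U=u^*)+\frac\beta2\Pr(\text{unfaithful}).$$

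*The benchmark.* Consider the Markov policy that names $u^*$, realizes $\sigma_i$ in reader $i$, restores the register of $u^*$, and then always plays the action of $u^*$. It reaches phase 4 with $b=\chi_\sigma(\omega)$. By (7), its expected loss is exactly $V_0-\epsilon\bar L/4$. Subtract and sum over the episodes. ∎

### B.3 The signal is hard to detect

A *null sample* is a uniform query $\omega$ together with an independent fair sign $y$. A *planted sample* has density $1+\epsilon y\chi_\sigma(\omega)$ with respect to a null sample. The likelihood ratio of $T$ planted samples sharing one uniform $\sigma$ is
$$\mathcal L=\mathbb E_\sigma\prod_{j=1}^T\big(1+\epsilon y_j\chi_\sigma(\omega_j)\big).$$

**Lemma B.2.** *If $T\epsilon^2\le mn/64$, then $\mathbb E_{\rm null}[\mathcal L^2]\le2$.*

*Proof.* For independent copies $\sigma,\sigma'$,
$$\mathbb E_{\rm null}[\mathcal L^2]=\mathbb E\Big[\Big(1+\epsilon^2\prod_{i=1}^m\zeta_i\Big)^T\Big],\qquad\zeta_i=\frac1X\sum_x\mathbb E_{r\ne0}(-1)^{\langle\sigma_i(x)+\sigma_i'(x),\,r\rangle}.$$
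The summands are independent over all $(i,x)$. Each equals $1$ with probability $p=2^{-d}$ and $-1/(2^d-1)$ otherwise. It can thus be written as $(I-p)/(1-p)$ with $I\sim\mathrm{Bernoulli}(p)$.

The Kearns–Saul inequality (Kearns and Saul, 1998; see Berend and Kontorovich, 2013, for a proof) states that for $0<p<\frac12$ and all real $s$,
$$\mathbb Ee^{s(I-p)}\le\exp\Big(\frac{(1-2p)s^2}{4\ln((1-p)/p)}\Big).$$
For $d\ge2$ we have $1-2p\le(1-p)^2$ and $2\ln(2^d-1)\ge d$. So each summand has moment generating function at most $e^{s^2/(2d)}$. For $d=1$ the summand is a fair sign, and the same bound holds.

It follows that $\mathbb Ee^{s\zeta_i}\le e^{s^2/(2n)}$. Averaging over $s\sim\mathcal N(0,n/2)$ gives $\mathbb Ee^{n\zeta_i^2/4}\le\sqrt2$.

Let $\Xi=\frac1m\sum_i\zeta_i^2\le1$. By AM–GM, $|\prod_i\zeta_i|\le\Xi^{m/2}$, and so
$$\mathbb E_{\rm null}[\mathcal L^2]\le\mathbb E\exp\big(mn\,\Xi^{m/2}/64\big).$$
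Recall that $m\ge2$ and $n\ge32$.

* If $\Xi\le8/n$, then $mn\,\Xi^{m/2}\le8m\,2^{2-m}\le16$. This event contributes at most $e^{1/4}$.
* If $\Xi>8/n$, the exponent is at most $mn\Xi/8\le mn\Xi/4-m$. This event contributes at most $(\sqrt2/e)^m\le2/e^2$.

The total is less than $2$. ∎

### B.4 Regret bound

*Proof of the lower bound in Theorem 4.2.* We show that $\mathbb E\mathcal R_K\ge\epsilon HK/64$.

If $\mathbb EN_{\rm unf}\ge1/(8\epsilon^2)$, then Lemma B.1 and (6) give
$$\mathbb E\mathcal R_K\ge\frac{\beta}{16\epsilon^2}=\frac{\beta K}{16\Gamma}\ge\epsilon HK.$$
Assume from now on that $\mathbb EN_{\rm unf}<1/(8\epsilon^2)$.

*Removing the unfaithful observations.* For each episode, record the strategy, $\omega$, $\xi$, the trajectory, $Y(U)$, and the signs of all arms played at open steps. The learner's feedback, including $p^k$, is a function of this record. Let $P$ be the joint law of the hidden parameters and all records.

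Define $Q$ in the same way, except that $Y(u^*)$ is fair whenever $U\ne u^*$. This is well defined because the signs can be drawn after the trajectory.

The two processes differ only when $U\ne u^*$ and $Y(u^*)$ is recorded. Such an episode is unfaithful, and it contributes at most $\mathrm{KL}(\frac{1+\epsilon}2\|\frac12)\le\epsilon^2$ to the chain rule. Hence $\mathrm{KL}(P\|Q)\le\epsilon^2\,\mathbb EN_{\rm unf}\le\frac18$. By Pinsker's inequality, $\mathrm{TV}(P,Q)\le\frac14$.

*The good arm is rarely named.* Let $T=\lceil32K/M\rceil$. Then $T\le64K/M\le K/2$ and $T\epsilon^2\le mn/64$.

Given $u^*=u$, the process $Q$ can be generated as follows. Draw $\sigma$ and a list of planted samples in advance. Whenever the learner names $u$, use the next unused sample as $(\omega,Y(u))$. In all other episodes use a fresh null sample. This is valid in the late model, because $U$ is determined before the learner receives any information about the current $\omega$ or $Y$.

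Replacing the list by null samples gives a law $Q_0$ on records that does not depend on $u$. The event $N_u>T$ is determined by the first $T$ entries of the list and by randomness independent of the list. Cauchy–Schwarz and Lemma B.2 give
$$Q(N_u>T\mid u^*=u)\le\sqrt{2Q_0(N_u>T)}.$$
Since $\sum_uN_u=K$, we have $\sum_uQ_0(N_u>T)\le K/T$. Averaging over $u$ and using concavity,
$$Q(N_{u^*}>T)\le\sqrt{2K/(MT)}\le\tfrac14 .$$
Thus $P(N_{u^*}>K/2)\le\frac12$, and $K-\mathbb EN_{u^*}\ge K/4$. Lemma B.1 now gives
$$\mathbb E\mathcal R_K\ge\frac{\epsilon HK}{64}=\frac{HX}{4096}\sqrt{AK\,md}.$$
The instance is drawn independently of the learner, so some fixed sequence attains this bound. Combining it with $X>S/24$ and (5) completes the proof. ∎

## C Lower Bound for the Early Model

We use the standard bandit argument of Auer et al. (2002) in the following form.

**Lemma C.1.** *Let $4\le M\le T$ and $\epsilon=\frac14\sqrt{M/T}$. One of $M$ arms, chosen uniformly, returns independent signs of mean $\epsilon$. The others return fair signs. In $T$ rounds, any learner pulls the good arm at most $T/2$ times in expectation.*

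*Proof.* Let $n_u$ be the expected number of pulls of $u$ when all signs are fair. Since $\mathrm{KL}(\frac12\|\frac{1+\epsilon}2)\le\epsilon^2$, Pinsker's inequality bounds the expected number of pulls when $u$ is good by $n_u+T\epsilon\sqrt{n_u/2}$. The average over $u$ is at most $T/M+T\epsilon\sqrt{T/(2M)}\le T/2$. ∎

*Proof of the lower bound in Theorem 5.1.* Take $X=2^w$ as in Appendix B. Use binary routers on $\{0,1\}^w$, which have length $5w-4$. Let $R=\lfloor H/(10w)\rfloor\ge H/(20w)$.

We give two instances. Each divides the episodes into epochs of equal length, and leftover episodes have zero loss. Signs are redrawn in every episode. The transitions are independent of the good arms, so they may all be announced before play. The good arms are also mutually independent. When we apply Lemma C.1 to one bandit problem, all other feedback can therefore be treated as internal randomness of the learner.

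**The term in $\Lambda$.** Let $J=\min\{\Lambda,R\}\ge\Lambda/(20w)$. The states are an initial *idle* state, $X$ *active* states and $X$ *parked* states.

An episode starts with $J$ blocks. Each block has an adversarial step, a router on the active states, and a step that moves active $z$ to parked $z$. Idle and parked states stay put unless stated otherwise. At least $H/2$ steps remain after the blocks. At each of them, parked $z$ has loss $(1-Y(z))/2$, with the same sign $Y(z)$ throughout the episode. All other losses are zero.

There is one epoch of length $T=\lfloor K/(JX)\rfloor\ge X$ for each pair $(i,x)\in[J]\times\{0,1\}^w$. In that epoch, the adversarial step of block $i$ moves idle to active $x$. The signs follow Lemma C.1 with $M=X$ and good arm $z_{i,x}$.

A single Markov policy realizes $x\mapsto z_{i,x}$ in every router $i$, so it always reaches the good arm. The learner pulls exactly one arm per episode. Its expected regret is at least
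$$JX\cdot\frac T2\cdot\frac\epsilon2\cdot\frac H2=\Omega\big(HX\sqrt{JK}\big)=\Omega\big(HS\sqrt{\Lambda K/\log S}\big).$$

**The term in $A$.** The states are $\{0,1\}^w$, and only step 1 is adversarial. Fix a set $\mathcal X$ of $X/4$ states. For each $x\in\mathcal X$ there is an epoch of length $T=\lfloor4K/X\rfloor\ge XA$, in which step 1 leads to $x$.

Then come $R$ blocks, each a router followed by one paying step that keeps the state. The paying step of block $i$ has loss $(1-Y_i(z,a))/2$, and all other losses are zero. For each $(i,x)$, the signs $Y_i$ follow an independent copy of Lemma C.1 with $M=XA$ and good arm $(z_{i,x},a_{i,x})$.

Call $(i,x)$ *free* if $z_{i,x}\ne z_{i,x'}$ for all other $x'\in\mathcal X$. This has probability at least $3/4$. For each $i$, choose an injection $e_i:\mathcal X\to\{0,1\}^w$ with $e_i(x)=z_{i,x}$ whenever $(i,x)$ is free, and let $e_0(x)=x$.

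By injectivity and Lemma 3.2, a single Markov policy routes $e_{i-1}(x)$ to $e_i(x)$ and plays $a_{i,x}$ there, for all $i$ and $x$. It pulls the good arm of every free pair. The learner's expected regret is at least
$$R\cdot\frac X4\cdot\Big(\frac34-\frac12\Big)T\cdot\frac\epsilon2=\Omega\big(RX\sqrt{AK}\big)=\Omega\big(HS\sqrt{AK}/\log S\big).$$

The larger of the two bounds is $\Omega\big(HS\sqrt{(A+\Lambda)K}/\log S\big)$. ∎
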